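# Consistency problem for k-variable patterns is governed by independent systems of word equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the consistency problem for patterns with a fixed number $k$ of variables. Let $I(n)$ be the supremum of the sizes of independent systems of word equations in $n$ unknowns. We solve the problem in time $N^{O(k\cdot I(k+2))}$ on samples of length $N$, and show that the dependence on $I$ is unavoidable: unless FPT = W[1], the problem is in P for every $k$ if and only if $I(n)$ is finite for every $n$. The same holds for Angluin's problem of finding a longest descriptive pattern. For the size of pattern automata the equivalence needs no assumption, and such automata require $N^{2^{\Omega(k)}}$ states.

## 1 Introduction

A pattern is a nonempty string of constants and variables. It generates every string that results from replacing its variables uniformly by nonempty strings of constants [2]. The basic task of pattern inference is to find a pattern that fits given examples. When at most $k$ variables are allowed and $k$ is fixed, a proposed pattern can be checked in polynomial time. The question is whether one can also be found in polynomial time.

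Angluin [2] answered this for one variable and positive examples. She represented the candidate patterns by small automata and extracted a longest descriptive pattern from them. The case of more variables was left open. Ko and Hua [9] showed that a natural extension of her method to two variables meets an NP-complete subproblem, which does not settle the problem itself.

When negative examples are given too, we have the *consistency problem*. Sakamoto [14] presented a polynomial-time decision procedure for one variable. With no bound on the number of variables, the problem is NP-hard [10] and even $\Sigma_2^p$-complete [11], and consistent learning from positive data is W[1]-hard [17]. For fixed $k\ge2$, Ko, Marron and Tzeng [10] obtained NP-completeness by allowing incomplete examples. To our knowledge, the problem for ordinary examples is open for every fixed $k\ge 2$.

Kearns and Pitt [8] gave a polynomial-time PAC algorithm for each fixed $k$. It requires a product distribution on the substitutions, and it outputs a union of patterns. Removing these two restrictions for $k=1$ was the motivation of [14]. We ask what it takes to remove them for all $k$.

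The answer lies in combinatorics on words. A system of word equations is *independent* if none of its equations follows from the others. Culik and Karhumäki [4] restated Ehrenfeucht's conjecture in terms of such equations, and its proof by Albert and Lawrence [1] and Guba [5] shows that every independent system in $n$ unknowns is finite. Whether the supremum $I(n)$ of their sizes is finite is a long-standing problem. Nowotka and Saarela [12] proved $I(3)\le18$, and Hamai [6] proved $I(3)\ge4$. Karhumäki and Plandowski [7] gave lower bounds polynomial in $n$. No finite upper bound is known to us for any $n\geq4$.

In this paper we show that the learning question and the combinatorial question are equivalent.

- If every $I(n)$ is finite, then for every $k$, consistency, longest descriptive patterns and proper distribution-free PAC learning all take polynomial time.
- If some $I(n)$ is infinite, then all three are intractable for $k=2n+2$, under standard assumptions of parameterized complexity.
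- In either case, the exponent is large. Pattern automata need $N^{2^{\Omega(k)}}$ states, and the consistency problem is at least as hard as detecting cliques of size $2^{\Omega(k)}$.

We do not decide whether $I(n)$ is finite. In particular, the two-variable case remains open, although it is in P if $I(4)$ is finite. Combined with [12], our algorithm gives an unconditional extension of the theorem of [14] to noisy samples and to concatenations of one-variable patterns. The lemmas of [14] are not used.

## 2 Preliminaries

We fix a finite alphabet $\Sigma$ containing two letters $a$ and $b$. All results hold for $\Sigma=\{a,b\}$. We write $||S||$ for the cardinality of a set, $|w|$ for the length of a string and $\varepsilon$ for the empty string.

Let $X_k=\{x_1,\dots,x_k\}$. A *$k$-variable pattern* is a member of $(\Sigma\cup X_k)^+$. A *substitution* is a morphism $g:(\Sigma\cup X_k)^*\to\Sigma^*$ that fixes the constants and maps each variable to a nonempty string. The language $L(\pi)$ consists of all strings $g(\pi)$.

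A *sample* is a pair of disjoint finite sets $S_1,S_0\subseteq\Sigma^+$ with $S_1\neq\emptyset$. Its total length is denoted by $N$, and we assume $N\ge2$. A pattern $\pi$ is *consistent* with it if $S_1\subseteq L(\pi)$ and $S_0\cap L(\pi)=\emptyset$.

**Definition 1** The *$k$-variable consistency problem* asks whether a given sample has a consistent $k$-variable pattern. A *pattern automaton* for the sample is a nondeterministic finite automaton over $\Sigma\cup X_k$ that accepts exactly these patterns.

A $k$-variable pattern $\pi$ is *descriptive* for $S_1$ if $S_1\subseteq L(\pi)$ and no $k$-variable pattern $\pi'$ satisfies $S_1\subseteq L(\pi')\subsetneq L(\pi)$. It is *longest descriptive* if, in addition, no longer $k$-variable pattern generates all of $S_1$.

A *proper PAC learner* receives accuracy and confidence parameters, a bound $r$ on the lengths of the target pattern and the examples, and labelled examples from an arbitrary distribution. It must output a $k$-variable pattern, in time polynomial in $r$ and the inverses of the two parameters.

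**Definition 2** Equations $U_i=V_i$ $(1\le i\le m)$, where $U_i,V_i\in X_n^*$, form an *independent system* if there are nonerasing morphisms $h_1,\dots,h_m:X_n^*\to\{a,b\}^*$, called *witnesses*, such that

$$h_j(U_i)=h_j(V_i)\iff i\ne j .$$

The supremum of all such $m$ is $I(n)$. The system is *balanced* if each $V_i$ is a rearrangement of the symbols of $U_i$.

We use two known results. A family of subsets of $Q$ *shatters* $Q'\subseteq Q$ if every subset of $Q'$ is the intersection of $Q'$ with a member of the family.

**Fact 1** [15, 16] A family of subsets of a finite set $Q$ that shatters no set of more than $d$ elements has at most $(||Q||+1)^d$ members.

**Fact 2** [12] $I(3)\le 18$.

Fact 2 is proved in [12] with erasing witnesses allowed, so it covers Definition 2. It is needed only for Corollary 1.

The assumption FPT $\ne$ W[1] means that no algorithm decides whether a graph on $\nu$ vertices has an $m$-clique in time $f(m)\nu^{O(1)}$, with $f$ computable.

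## 3 Tractability of consistency problem

Fix $k$ and a sample. Let $F$ be the set of all substrings of the examples, including $\varepsilon$. Let $G$ be the set of substitutions that map every variable into $F\setminus\{\varepsilon\}$. Put $Q=G\times F$, so that $||Q||\le N^{2k+2}$. The *profile* of a string $\alpha\in(\Sigma\cup X_k)^*$ is

$$P(\alpha)=\{(g,u)\in Q\mid g(\alpha)=u\}.$$

**Lemma 1** The following hold.

1. $P(\alpha\beta)=\{(g,uv)\in Q\mid (g,u)\in P(\alpha),\ (g,v)\in P(\beta)\}$.
2. An example $w$ is in $L(\pi)$ if and only if $(g,w)\in P(\pi)$ for some $g\in G$.

PROOF. The first claim holds because $F$ is closed under taking substrings. For the second, let $g(\pi)=w$. Each variable occurring in $\pi$ is mapped to a substring of $w$. After mapping the other variables to $w$, we have $g\in G$. The converse is immediate. □

Thus the profiles can serve as the states of an automaton. The next lemma bounds their number.

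**Lemma 2** Let $Y\subseteq X_k$ and suppose that $d=I(||Y||+2)$ is finite. Then the strings over $\Sigma\cup Y$ have at most $(||Q||+1)^d$ distinct profiles.

PROOF. Suppose that these profiles shatter the $m$-element set $\{(g_1,u_1),\dots,(g_m,u_m)\}$. Choose $\alpha_0$ whose profile contains all $m$ pairs. For each $i$, choose $\alpha_i$ whose profile contains all of them except the $i$-th. Then

$$g_j(\alpha_0)=g_j(\alpha_i)\iff i\neq j.$$

It remains to remove the constants. Take an injective morphism $c:\Sigma^*\to\{a,b\}^*$ and two new variables $y_a,y_b$. Let $\hat\alpha$ be obtained from $\alpha$ by replacing each constant $\sigma$ by $c(\sigma)$, spelled with $y_a,y_b$ in place of $a,b$. Define $h_j(y_a)=a$, $h_j(y_b)=b$ and $h_j(x)=c(g_j(x))$ for $x\in Y$. Then $h_j(\hat\alpha)=c(g_j(\alpha))$.

Hence the equations $\hat\alpha_0=\hat\alpha_i$ form an independent system in $||Y||+2$ unknowns. It follows that $m\le d$, and Fact 1 applies. □

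**Theorem 1** Suppose that $d=I(k+2)$ is finite. Then each of the following can be computed in time $N^{O(kd)}$, by an algorithm that does not need to know $d$.

1. A deterministic pattern automaton, and a consistent $k$-variable pattern if one exists.
2. A $k$-variable pattern that misclassifies as few examples as possible.
3. A longest descriptive $k$-variable pattern for $S_1$.

PROOF. Start from the profiles of the single symbols and repeatedly append a symbol, using Lemma 1. Keep one pattern for each profile found. By Lemma 2, this search lists the profiles of all patterns in time $N^{O(kd)}$. Together with the initial state $P(\varepsilon)$, they form a deterministic automaton. By Lemma 1, a profile determines which examples are generated. This gives 1 and 2.

For 3, run the search on patterns of length at most $N$. Along with the profile, record the length, the number of occurrences of constants and the set of variables used. Among the patterns generating $S_1$, choose $\pi$ of maximum length, then with the most occurrences of constants, and then with the fewest distinct variables.

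We check that $\pi$ is descriptive, following [2]. Let $S_1\subseteq L(\pi')\subseteq L(\pi)$. The second inclusion gives $|\pi'|\ge|\pi|$, so the lengths are equal. Compare the strings of this length in the two languages. Since $||\Sigma||\ge2$, every constant of $\pi$ appears at the same position in $\pi'$, and positions carrying the same variable in $\pi$ carry the same symbol in $\pi'$.

So $\pi'$ arises from $\pi$ by replacing each variable by a single symbol. By the choice of $\pi$, no variable becomes a constant and no two variables are merged. Therefore $L(\pi')=L(\pi)$. □

**Corollary 1** Fix $k$ and $t$. Consider the $k$-variable patterns that are concatenations of at most $t$ strings, each containing at most one distinct variable. A pattern of this class that misclassifies as few examples as possible can be found in polynomial time.

PROOF. By Lemma 2 and Fact 2, the strings over each $\Sigma\cup\{x_i\}$ have polynomially many profiles. List them as above, and compute all products of at most $t$ of them by Lemma 1. □

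The case $k=t=1$ contains the theorem of [14].

## 4 Intractability of consistency problem

We now turn an arbitrary independent system into hard samples. The $i$-th witness notices a choice between the two sides of the $i$-th equation, and no other such choice. A pattern can therefore store $m$ vertices of a graph while each example inspects only two of them.

**Lemma 3** If $I(n)\ge m+n$, then there is a balanced independent system of $m$ equations in $n$ unknowns.

PROOF. Take an independent system of $m+n$ equations. The matrix with entries $|h_j(U_i)|-|h_j(V_i)|$ is diagonal. Its $(i,j)$ entry is the inner product of a vector depending only on $i$ with $(|h_j(x_1)|,\dots,|h_j(x_n)|)$, so its rank is at most $n$.

Hence, for at least $m$ indices $i$, the distinct strings $h_i(U_i)$ and $h_i(V_i)$ have equal length. For these indices, the equation $U_iV_i=V_iU_i$ fails under $h_i$ and holds under every other witness. □

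Fix a balanced independent system $U_i=V_i$ $(1\le i\le m)$ over $X_n$, with $m\ge2$, and fix $k\ge2n+2$. Call a string *plain* if it belongs to $\{aa,aba\}^+$. A plain string begins and ends with $a$ and does not contain $bb$. By composing the witnesses with the injective morphism $a\mapsto aa$, $b\mapsto aba$, we may assume that every $h_i(x_j)$ is plain. Let $s$ be the total length of the equations and of the strings $h_i(x_j)$.

**Coding of vertices.** Let $H$ be a simple graph on $\nu\ge2$ vertices, named by distinct binary strings of length $\lambda=\lceil\log_2\nu\rceil$. For a tuple $v=(v_1,\dots,v_m)$ of vertices, define $\beta(v)\in X_n^+$ as follows. In each $v_i$, replace $0$ by $U_i$ and $1$ by $V_i$, and concatenate the $m$ results. Since the system is balanced, all the strings $\beta(v)$ are rearrangements of one another.

The string $h_i(\beta(v))$ depends only on $v_i$, and we denote it by $c_i(v_i)$. Since $h_i(U_i)$ and $h_i(V_i)$ are distinct and equally long, the map $c_i$ is injective and all its values have the same length.

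**Intended patterns.** For $\gamma\in X_n^*$, let $\overline\gamma$ be obtained by replacing each $x_i$ by $x_{n+i}$. A string $\gamma_1\overline{\gamma_2}$ is *admissible* if $\gamma_1$ and $\gamma_2$ are both rearrangements of $\beta(v)$. Put

$$M=2^k(2|\beta(v)|+1),\qquad C=b^{2M},\qquad B=b^{4M},$$

$$\tau(\gamma)=x_1\,B\,x_2\,B\cdots x_{k-2}\,B\;x_{k-1}\,C\,\gamma\,C\,x_k .$$

We call the $k$ displayed copies of $B$ and $C$ the *separators*. For all admissible $\gamma$, the patterns $\tau(\gamma)$ have the same length $\ell$.

**The sample.** Let $S_0=\{b,b^2,\dots,b^{\ell-1}\}$. The set $S_1$ consists of frame examples and table examples.

The *frame examples* are the following images of $\tau(\gamma)$. They do not depend on the admissible string $\gamma$.

- The string $b^\ell$, obtained by mapping every variable to $b$.
- The string $w_*$, obtained by mapping $x_1,\dots,x_n$ to $b$ and the other variables to $a$.
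- The strings $w_{i,T}$ for $1\le i\le k$ and $1\le T\le2^k+1$, obtained by mapping $x_i$ to $a^T$ and the other variables to $a$.

Note that $\ell\le|w_{i,T}|\le\ell+M$. We write $w_0$ for the common value of the strings $w_{i,1}$.

For $1\le i,j\le m$, define

$$D_{ii}=\{c_i(p)c_i(p)\mid p\text{ is a vertex}\},$$

$$D_{ij}=\{c_i(p)c_j(q)\mid p\text{ and }q\text{ are adjacent}\}\quad(i\ne j).$$

Let $g_{ij}$ map $x_t$ to $h_i(x_t)$ and $x_{n+t}$ to $h_j(x_t)$ for $1\le t\le n$, and map the other variables to $aa$. If $D_{ij}=\{d_1,\dots,d_e\}$, then the *table example* for $(i,j)$ is

$$z_{ij}=g_{ij}(x_1)\,B\cdots g_{ij}(x_{k-2})\,B\;a\,C\,d_1\,C\,d_2\,C\cdots d_e\,C\,a .$$

We first show that the frame examples use up all $k$ variables and leave only the intended patterns.

**Lemma 4** Let $\pi$ be a $k$-variable pattern of length at least $\ell$ that generates all frame examples. Then, after a renaming of variables, $\pi=\tau(\gamma)$ for an admissible $\gamma$.

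PROOF. Since $b^\ell\in L(\pi)$, we have $|\pi|=\ell$ and every constant of $\pi$ is $b$. Cut $\pi$ at the $k$ places where $w_0$ has the midpoint of a separator. This gives $k+1$ pieces. For $1\le i\le k$, let $\pi_i$ be the piece covering the position of the displayed $x_i$ in the definition of $\tau$. The remaining piece covers the positions of $\gamma$.

Suppose that $g(\pi)=w_{i,T}$. A prefix of $\pi$ of length $p$ has an image of length between $p$ and $p+M$, because $g$ is nonerasing and $|w_{i,T}|\le \ell+M$. Each separator of $w_{i,T}$ lies between $0$ and $M$ places to the right of the corresponding separator of $w_0$, and it has length at least $2M$. So the image of each cut lies inside its own separator or at one of its ends. Consequently,

$$g(\pi_i)\text{ contains exactly }T\text{ letters }a,\quad\text{and }g(\pi_j)\text{ contains exactly one for }j\ne i.\tag{1}$$

We claim that $\pi_i$ contains a variable that occurs in no $\pi_j$ with $j\neq i$. Suppose not. By (1), whenever $g(\pi)=w_{i,T}$, each variable of $\pi_i$ has an image with at most one $a$. The number $T$ is then determined by the set of variables of $\pi_i$ whose images contain an $a$. There are at most $2^k$ such sets, but $T$ takes $2^k+1$ values. This proves the claim.

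The $k$ variables given by the claim are distinct, so they are all the variables of $\pi$. After renaming, $x_i$ is the only variable in $\pi_i$. A substitution producing $w_0$ maps variables to single letters, and by (1) it maps every $x_i$ to $a$. Hence the variables of $\pi$ stand exactly where $w_0$ has an $a$. Thus $\pi=\tau(\gamma)$ for some $\gamma\in X_k^+$ of length $2|\beta(v)|$.

Next let $g(\pi)=w_{i,2}$. The constants of $\pi$ supply all the letters $b$ of $w_{i,2}$. Comparing the runs of $a$ gives $g(x_i)=aa$ and $g(x_j)=a$ for $j\ne i$. The length of the run $g(\gamma)$ now shows that $x_i$ occurs in $\gamma$ as often as in an admissible string.

Finally, $w_*$ has length $\ell$. A substitution producing it must therefore map $x_1,\dots,x_n$ to $b$ and the other variables to $a$. So the variables of $X_n$ fill exactly the first half of $\gamma$, and $\gamma$ is admissible. □

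**Lemma 5** Let $\gamma=\gamma_1\overline{\gamma_2}$ be admissible. Then $z_{ij}\in L(\tau(\gamma))$ if and only if $h_i(\gamma_1)h_j(\gamma_2)\in D_{ij}$.

PROOF. Note that $g_{ij}(\gamma)=h_i(\gamma_1)h_j(\gamma_2)$. Suppose that this string is $d_t$. Use $g_{ij}$ on $x_1,\dots,x_{k-2}$. Map $x_{k-1}$ and $x_k$ to the parts of $aCd_1C\cdots d_eCa$ before and after $Cd_tC$, both of which are nonempty. This produces $z_{ij}$.

Conversely, let $g(\tau(\gamma))=z_{ij}$. Apart from the displayed copies of $B$ and $C$, every maximal run of $b$ in $z_{ij}$ has length one. So $B$ occurs exactly $k-2$ times in $z_{ij}$, and these occurrences must match the copies of $B$ in $\tau(\gamma)$ in order. Hence $g$ agrees with $g_{ij}$ on $x_1,\dots,x_{k-2}$, and $g(\gamma)=g_{ij}(\gamma)$.

It follows that $Cg_{ij}(\gamma)C$ is a substring of $aCd_1C\cdots d_eCa$. The only occurrences of $C$ there are the displayed ones. Since $g_{ij}(\gamma)$ is plain, it lies between two consecutive ones, so it equals some $d_t$. □

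**Theorem 2** The above sample can be constructed in time $(2^ks)^{O(1)}\nu^3$, and the following are equivalent.

1. $H$ has an $m$-clique.
2. Some $k$-variable pattern is consistent with the sample.
3. Some $k$-variable pattern of length at least $\ell$ generates all of $S_1$.

Moreover, if $H$ is complete, then every pattern automaton for the sample has at least $\nu(\nu-1)\cdots(\nu-m+1)$ states.

PROOF. The numbers $M$ and $\ell$, and the lengths of the table entries, are at most $(2^ks)^{O(1)}\lambda$. There are $m^2\le s^2$ tables with at most $\nu^2$ entries each. There are at most $k(2^k+1)+2$ frame examples, and $S_0$ has total length less than $\ell^2$. The time bound follows.

*1 implies 2.* Let $v$ list an $m$-clique, and put $\pi_v=\tau(\beta(v)\overline{\beta(v)})$. This pattern generates the frame examples by definition and the table examples by Lemma 5. It is longer than every negative example.

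*2 implies 3.* A consistent pattern $\pi$ generates $b^\ell$, so it has no constant other than $b$. It then generates $b^{|\pi|}$, which forces $|\pi|\ge\ell$.

*3 implies 1.* By Lemmas 4 and 5, there is an admissible $\gamma_1\overline{\gamma_2}$ with $h_i(\gamma_1)h_j(\gamma_2)\in D_{ij}$ for all $i$ and $j$. The string $h_i(\gamma_1)$ has the same length as the values of $c_i$. Taking $i=j$, we therefore obtain vertices $p_i$ with

$$h_i(\gamma_1)=h_i(\gamma_2)=c_i(p_i).$$

For $i\ne j$ we get $c_i(p_i)c_j(p_j)\in D_{ij}$. Since $c_i$ and $c_j$ are injective and have values of fixed length, $p_i$ and $p_j$ are adjacent. So $p_1,\dots,p_m$ form a clique.

Now let $H$ be complete, and take a pattern automaton. For each tuple $v$ of distinct vertices, fix an accepting run on $\pi_v$ and note its state between $\beta(v)$ and $\overline{\beta(v)}$. If $v$ and $v'$ give the same state, then $\tau(\beta(v)\overline{\beta(v')})$ is accepted. Lemma 5 with $i=j$ then gives $v_i=v'_i$ for every $i$. Hence these states are all distinct. □

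For a lower bound that holds whether or not $I(n)$ is finite, we apply Theorem 2 to the following explicit systems.

**Lemma 6** For $n\ge3$, a balanced independent system of $2^{n-2}$ equations in $n$ unknowns can be constructed, together with its witnesses, in time $2^{O(n^2)}$.

PROOF. By induction on $t$, we construct strings $W$ and $W_\rho$ over $X_{t+2}$ and nonerasing morphisms $h_\sigma$, where $\rho,\sigma\in\{1,2\}^t$. The strings $h_\sigma(W)$ and $h_\sigma(W_\rho)$ will always have equal length, and they will differ exactly when $\rho=\sigma$. For $t=0$, take $W=x_1$ and $W_\varepsilon=x_2$, with $h_\varepsilon(x_1)=a$ and $h_\varepsilon(x_2)=b$.

For the step, let $x=x_{t+3}$. For $e,f\in\{1,2\}$, extend $h_\sigma$ to $h_{\sigma f}$ by $h_{\sigma f}(x)=h_\sigma(W)^f$, and put

$$A_{\rho e}=x\,W_\rho\,W^{3-e},\qquad A'_{\rho e}=W^{3-e}\,W_\rho\,x .$$

With $w=h_\sigma(W)$ and $u=h_\sigma(W_\rho)$, their images under $h_{\sigma f}$ are $w^fuw^{3-e}$ and $w^{3-e}uw^f$. If $\sigma\ne\rho$, then $u=w$ and the images agree. If $f\ne e$, then $f=3-e$ and they agree again. If $\sigma=\rho$ and $f=e$, they are $wuww$ and $wwuw$ in some order. These differ, because $u\ne w$ and $|u|=|w|$.

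Let the new $W$ be the concatenation of all $A_{\rho e}$. Let $W_{\rho e}$ be the same concatenation with the single factor $A_{\rho e}$ replaced by $A'_{\rho e}$. The equations $W=W_{\rho e}$ are balanced and have the required property.

The step multiplies both $|W|$ and the maximum length of its images by at most $5\cdot2^{t+1}$. Stopping at $t=n-2$ gives the stated bound. □

**Theorem 3** Let $k\ge8$ and $m=2^{\lfloor k/2\rfloor-3}$.

1. There are arbitrarily large samples for which every pattern automaton has $\Omega(N^{m/3})$ states.
2. If the $k$-variable consistency problem is decidable in time $O(N^c)$ with $c\ge1$, then $m$-cliques can be detected in time $O(\nu^{3c})$.
3. If one algorithm, given $k$ and a sample, decides consistency in time $N^{k^{O(1)}}$, then every problem in NP is decidable in quasi-polynomial time.

Statements 2 and 3 also hold for finding a longest descriptive pattern.

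PROOF. For 1 and 2, apply Theorem 2 to the system of Lemma 6 with $n=\lfloor k/2\rfloor-1$. Since $k$ is fixed, $N=O(\nu^3)$.

For 3, let a graph and a clique size $m'$ with $2\le m'\le\nu$ be given. Put $n=\lceil\log_2m'\rceil+2$ and $k=2n+2$, and keep $m'$ of the equations of Lemma 6. Then $k=O(\log\nu)$, and the sample is constructed in time $2^{O(\log^2\nu)}$. So the clique problem is decided in time $2^{(\log\nu)^{O(1)}}$.

The last sentence follows from condition 3 of Theorem 2. □

We can now prove the equivalence stated in the introduction.

**Theorem 4** Consider the following statements.

- **(A)** $I(n)$ is finite for every $n$.
- **(B)** For every $k$, all samples have pattern automata of size polynomial in $N$.
- **(C)** For every $k$, the $k$-variable consistency problem is in P.
- **(D)** For every $k$, a longest descriptive $k$-variable pattern can be found in polynomial time.
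- **(E)** For every $k$, the $k$-variable patterns have a proper PAC learner.

Then (A) is equivalent to (B), and it implies (C), (D) and (E). If FPT $\neq$ W[1], then (A) to (D) are equivalent. If the clique problem has no bounded-error randomized algorithm running in time $f(m)\nu^{O(1)}$ with $f$ computable, then all five are equivalent.

PROOF. Assume (A). Theorem 1 gives (B), (C) and (D). For (E), draw a sample and output a consistent pattern, or $a^{r+1}$ if no positive example was drawn. The hypothesis agrees with all the examples drawn and belongs to a class of $2^{O(r)}$ patterns. So polynomially many examples suffice [3].

Now assume $I(n)=\infty$, and fix $k=2n+2$. By Lemma 3, for every $m$ there is a balanced independent system of $m$ equations in $n$ unknowns. For each $m$, Theorem 2 gives samples that require $\Omega(N^{m/3})$ states. Since $k$ does not depend on $m$, statement (B) fails.

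Given $m$, we can find such a system and its witnesses by exhaustive search, because they are finite objects and their defining conditions are decidable. The search time and the length $s$ are thus computable functions of $m$. Theorem 2 then turns a graph into a sample in time $f(m)\nu^3$, with $f$ computable. A polynomial-time algorithm as in (C) or (D), for this single value of $k$, would decide the clique problem in time $f(m)^{O(1)}\nu^{O(1)}$. This would give FPT = W[1].

For (E), we use the argument of Pitt and Valiant [13]. Run the learner on the uniform distribution over the sample, with $r=N$, error bound $1/(2N)$ and failure probability $1/3$. Stop it if it exceeds its time bound. Accept if and only if it outputs a consistent $k$-variable pattern, which can be checked in time $N^{O(k)}$.

If there is no $m$-clique, this procedure rejects. If there is one, the labels are those of a $k$-variable pattern of length $\ell\le N$. With probability at least $2/3$, the output then has error at most $1/(2N)$, and so it classifies every example correctly. This is a randomized algorithm of the excluded kind. □
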